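\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\U{\mathcal{U}}
\def\PP{\mathcal{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Degree Needed to Certify the Sparsest Solutions to\\ $Z$-Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a $Z$-tensor and a nonnegative right-hand side, a sparsest solution $x^*$ of the tensor complementarity problem is known to solve a nonconvex polynomial program with a linear objective. We ask what degree a sum-of-squares relaxation of this program needs in order to be exact. For Positivstellensatz relaxations and every fixed tensor order $m\geq3$, the worst-case answer is $\Theta(\|x^*\|_0)$. The upper bound $(m-2)\|x^*\|_0+1$ holds in every dimension, without compactness or regularity assumptions. It comes from a tensor analogue of the nonnegative adjugate of an $M$-matrix. The lower bound is proved by monodromy and already holds for strong $M$-tensors with positive right-hand sides. In dimension $n$, the optimal value can be at least $n$ while $\Omega(n)$ levels of Lasserre's hierarchy return at most $2$. For strong $M$-tensors, $O(n)$ levels always suffice.
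\end{abstract}

\section{Introduction}

Much of sparse optimization rests on conditions under which the $\ell_0$ norm may be replaced by the $\ell_1$ norm without loss. Luo, Qi and Xiu \cite{LQX} found such a condition for the problem
$$(P_0)\qquad \min\ \|x\|_0\quad {\rm s.t.}\quad x\geq0,\ \ \A x^{m-1}-b\geq0,\ \ \langle x,\A x^{m-1}-b\rangle=0,$$
where $\A$ is a real tensor of order $m$ and dimension $n$, and $(\A x^{m-1})_i=\sum a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$. If $\A$ is a $Z$-tensor, $b\geq0$ and $(P_0)$ is feasible, then $(P_0)$ is solved by the unique solution $x^*$ of
$$(P_1)\qquad \min\ e^Tx\quad {\rm s.t.}\quad \A x^{m-1}=b,\ \ x\geq0.$$
Later work has treated solvability \cite{GLQX}, iterative methods for $x^*$ \cite{Guo,XLX} and wider classes of tensors \cite{SDCW}.

For $m=2$, problem $(P_1)$ is a linear program, and duality certifies its optimal value. For $m\geq3$ it is nonconvex. The standard way to obtain a global certificate is then to relax a second time, using sums of squares of bounded degree \cite{Las,Par}. Methods of this kind have been developed for tensor complementarity problems \cite{QH,ZF}. Does the $Z$-structure, which makes the first relaxation exact, also make the second one exact at a low degree? If not, what governs the degree?

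General theory leaves these questions open. The known degree bounds in the Positivstellensatz for arbitrary systems are towers of exponentials \cite{LPR}. Lasserre's hierarchy converges finitely when the equations have finitely many complex solutions \cite{Lau}. The closest quantitative result is that of Hua and Qu \cite{HQ}, who show that order $n(m-2)$ suffices for a linear objective and $n$ equations of degree $m-1$ without solutions at infinity and without inequalities. However, the equations in $(P_1)$ may have an unbounded solution set, and none of these bounds takes sparsity into account. In the other direction, linear lower bounds are known for parity constraints \cite{Gri,Sch} and for some $0/1$ programs \cite{KLM}. We know of no such bound for $Z$-tensors, whose order structure might be expected to make the relaxations exact early.

We show that the answer is governed by the sparsity $s=\|x^*\|_0$. There is always a polynomial identity
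$$E(x)\,(x-x^*)=C(x)\,(\A x^{m-1}-b)+R(x),\qquad E(0)=1,$$
in which the scalar $E$, the matrix $C$ and the vector $R$ have nonnegative coefficients. The least possible degree of $E$ is exactly $s(m-2)$ (Theorem \ref{adj}). Hence the Positivstellensatz relaxation of degree $s(m-2)+1$ is exact. Our main result is that sums of squares cannot improve on this linear growth, even for strong $M$-tensors and $b>0$ (Theorem \ref{main}). The instances have many real solutions that are very slightly outside the nonnegative orthant, and we prove that no polynomial of low degree can detect the violation.

Section 2 introduces the relaxations and a normal form for $(P_1)$. Section 3 proves the upper bounds. Section 4 studies the equations behind the hard instances, and Section 5 derives the lower bound. Section 6 concludes.

We write $\T_{m,n}$ for the real tensors of order $m$ and dimension $n$, and $[n]=\{1,\ldots,n\}$. The all-one vector is $e$, and $\one_S$ is the indicator vector of $S$. The spaces $\R^S$ and $\C^S$ consist of the vectors vanishing outside $S$. The polynomials with nonnegative coefficients form $\R_+[x]$, and $x^\Gamma=\prod_{i\in\Gamma}x_i$ for a set $\Gamma$. Throughout, $m\geq3$ and $d=m-1$. A monomial is \emph{reduced} if each of its exponents is less than $d$.

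\section{Least Solutions and Convex Relaxations}

We first recall the facts about $(P_1)$ that will be needed. Put $h=\A x^{m-1}-b$ and $f=e^Tx$.

\begin{definition}[see \cite{DQW}]
A tensor $\A\in\T_{m,n}$ is a \emph{$Z$-tensor} if its off-diagonal entries are nonpositive. It is a \emph{strong $M$-tensor} if in addition $\A v^{m-1}>0$ for some $v>0$.
\end{definition}

The second condition is equivalent to the usual spectral one \cite{DQW}. For a $Z$-tensor we write $h_i=a_ix_i^d-B_i(x)-b_i$, where $B_i\in\R_+[x]$ is a form of degree $d$ without the monomial $x_i^d$.

\begin{theorem}[\cite{LQX}]\label{lqx}
Let $\A$ be a $Z$-tensor and $b\geq0$, and suppose that $\F=\{x\geq0:h(x)\geq0\}$ is nonempty, as it is whenever $\A$ is a strong $M$-tensor. Then $\F$ has a least element $x^*$. It satisfies $h(x^*)=0$, solves $(P_0)$, and is the unique solution of $(P_1)$.
\end{theorem}

An \emph{instance} is a pair $(\A,b)$ satisfying these hypotheses. In Sections 2 and 3 we fix an instance and put $S=\supp x^*$, $s=|S|$ and $f^*=e^Tx^*$.

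\begin{definition}
Let $K_t$ be the cone of polynomials
$$\sum_{\Gamma\subseteq[n]}\sigma_\Gamma x^\Gamma+\sum_{i=1}^nu_ih_i,$$
where the $\sigma_\Gamma$ are sums of squares, the $u_i$ are arbitrary, and every summand has degree at most $t$. Let $Q_t$ be the subcone that uses only $|\Gamma|\leq1$. For $t\geq1$ define
$$\mu_t=\sup\{\lambda:f-\lambda\in Q_t\},\qquad \nu_t=\sup\{\lambda:-1\in K_t+(\lambda-f)K_{t-1}\}.$$
\end{definition}

Thus $\mu_{2k}$ is Lasserre's bound of order $k$ \cite{Las}. The number $\nu_t$ is the best bound obtained by refuting $f\leq\lambda$ with a Positivstellensatz certificate of degree $t$ \cite{Par}. For fixed $\lambda$, both conditions are semidefinite feasibility problems. We have
$$\mu_t\leq\nu_t\leq f^*.$$
The first inequality holds because $(f-\lambda)+(\lambda'-f)$ is a negative constant for $\lambda'<\lambda$, and the second follows by evaluation at $x^*$.

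The support of $x^*$ is determined by the zero pattern of the data (compare \cite{Guo,XLX}). We need this fact in the following form.

\begin{lemma}\label{order}
(i) For $i\notin S$, the polynomial $h_i$ vanishes on $\R^S$.

(ii) The set $S$ can be ordered so that, for each $i\in S$, some nonzero term of $B_i+b_i$, possibly the constant term, involves only variables of $S$ that precede $i$.
\end{lemma}

\noindent{\bf Proof.} (i) For $i\notin S$ we have $(B_i+b_i)(x^*)=0$. Hence each term of $B_i+b_i$ contains a variable outside $S$.

(ii) Let $S'\subseteq S$ be a maximal set that can be so ordered. Let $x'$ agree with $x^*$ on $S'$ and vanish elsewhere. For $i\in S\setminus S'$, maximality gives $h_i(x')=0$. For every other $i$ we have $x_i'=x_i^*$ and $x'\leq x^*$, so $h_i(x')\geq h_i(x^*)=0$. Thus $x'\in\F$, which forces $S'=S$. \qed

\medskip
Renumber the variables so that $S=[s]$ in this order. For $i\in S$, part (ii) and $h_i(x^*)=0$ imply $a_i>0$. After a positive scaling of the variables and equations we may assume that $x^*=\one_S$ and
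\begin{equation}\label{normal}
g_i:=h_i(x_1,\ldots,x_s,0,\ldots,0)=x_i^d-\sum_{|\alpha|\in\{0,d\}}p_{i\alpha}x^\alpha\qquad(i\in S).
\end{equation}
Here $(p_{i\alpha})_\alpha$ is a probability vector, and $p_{i\alpha}>0$ for some $\alpha=\alpha(i)$ supported in $[i-1]$. Moreover, $g_i-h_i\in\R_+[x]$. We call \eqref{normal} the \emph{normal form}.

As a first use, we note that \emph{upper} bounds on $x^*$ have certificates of constant degree. This is in the spirit of the exactness results for sign-structured quadratic programs \cite{KK}.

\begin{proposition}\label{max}
Let $L$ be a linear functional on the polynomials of degree at most $2d$ in $x_1,\ldots,x_s$. Suppose that $L(1)=1$, that $L$ is nonnegative on squares, and that $L(ug_i)=0$ whenever $\deg u\leq d$. Then $L(x_i)\leq x_i^*$ for all $i\in S$. Hence the moment relaxation of order $m-1$ for \emph{maximizing} $e^Tx$ subject to $g_1=\cdots=g_s=0$ is exact.
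\end{proposition}

\noindent{\bf Proof.} Work in the normal form, and put $y_i=L(x_i^{2d})$ and $P_i=x_i^d-g_i$. Then $y_i=L(P_i^2)\leq\sum_\alpha p_{i\alpha}L(x^{2\alpha})$, the difference being $\sum_\alpha p_{i\alpha}L((x^\alpha-P_i)^2)$. By Hurwitz's theorem (see \cite{Rez}), $\sum_j(\alpha_j/d)x_j^{2d}-x^{2\alpha}$ is a sum of squares when $|\alpha|=d$. Therefore
$$y_i-1\leq\sum_\alpha p_{i\alpha}\sum_j\frac{\alpha_j}{d}(y_j-1).$$
If $\max_jy_j>1$, this fails at the least maximizing index $i$, because of the term $\alpha(i)$. So $y\leq e$. Finally, $x_i^{2d}-2dx_i+2d-1$ is a nonnegative univariate polynomial and hence a sum of squares. This gives $L(x_i)\leq1$. \qed

\section{Exact Relaxation}

For a nonsingular $M$-matrix $A$, one has $\det(A)(x-x^*)={\rm adj}(A)(Ax-b)$ with ${\rm adj}(A)\geq0$. We now extend this identity to all instances. The proof views the equations as the toppling rules of a stochastic sandpile. The use of commuting addition operators and their common stationary state is borrowed from that subject \cite{Dhar,SD}.

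\begin{theorem}\label{adj}
For every instance there are $E,C_{ji},R_j\in\R_+[x]$ with $E(0)=1$ such that
\begin{equation}\label{identity}
E(x)(x_j-x_j^*)=\sum_{i=1}^nC_{ji}(x)h_i(x)+R_j(x)\qquad(j\in[n]),
\end{equation}
where $\deg E=s(m-2)$ and every summand has degree at most $s(m-2)+1$. No identities of this form exist with $\deg E<s(m-2)$.
\end{theorem}

\noindent{\bf Proof.} If $s=0$, take $E=1$, $C_{ji}=0$ and $R_j=x_j$. Otherwise pass to the normal form, which does not affect the statement. Put $D=s(d-1)$ and $I=(g_1,\ldots,g_s)\subset\R[x_1,\ldots,x_s]$.

\emph{Step 1: reduction.} Define a Markov chain on monomials in which the reduced ones are absorbing. At any other monomial $x^\gamma$, take the least $i$ with $\gamma_i\geq d$, and replace a factor $x_i^d$ by $x^\alpha$ with probability $p_{i\alpha}$. The degree never increases, and the move $\alpha(i)$ strictly decreases $\sum_jj\gamma_j$. So the chain stays in a finite set and is absorbed in finite expected time. The difference between $x^\gamma$ and the expected next monomial is $(x^\gamma/x_i^d)g_i$. Summing over all steps gives
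\begin{equation}\label{reduce}
x^\gamma=\rho_\gamma+\sum_{i\in S}C_i^\gamma g_i,\qquad C_i^\gamma\in\R_+[x],\quad \deg(C_i^\gamma g_i)\leq|\gamma|.
\end{equation}
Here $\rho_\gamma$ is a convex combination of reduced monomials of degree at most $|\gamma|$, and the coefficients of $C_i^\gamma$ are expected numbers of visits.

\emph{Step 2: a basis.} Reduced monomials have degree at most $D$. Taking the top-degree part of \eqref{reduce} for $|\gamma|=D+1$, we see that the leading forms of the $g_i$ generate every monomial of that degree. So they have no common nonzero complex root, and B\'ezout's theorem gives $\dim\R[x_1,\ldots,x_s]/I=d^s$. The $d^s$ reduced monomials span this quotient, so they are a basis. We call the expansion of a polynomial in this basis its \emph{reduced form}.

\emph{Step 3: the multiplier.} By \eqref{reduce}, multiplication by $x_j$ in the quotient preserves the simplex spanned by the reduced monomials. These linear maps commute, so they have a common fixed point $P$ in the simplex (Markov--Kakutani).

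We claim that $P(0)>0$. Otherwise, choose a monomial $x^\gamma$ of $P$ whose largest variable index $i$ is as small as possible. Start the chain at $x_i^{d-\gamma_i}x^\gamma$ and use only the moves $\alpha(\cdot)$. The first move removes $x_i$, and the chain ends at a reduced monomial in $x_1,\ldots,x_{i-1}$. No cancellation is possible, so this monomial occurs in the reduced form of $x_i^{d-\gamma_i}P$. That reduced form is $P$, which contradicts the choice of $i$.

Put $E=P/P(0)$, so that $\deg E\leq D$. For $j\in S$, apply \eqref{reduce} to each term of $x_jE$. The reduced form of $x_jE$ is $E$, and hence
$$E(x_j-1)=\sum_{i\in S}C_{ji}g_i,\qquad C_{ji}\in\R_+[x],\quad\deg(C_{ji}g_i)\leq D+1.$$
This is \eqref{identity} with $R_j=\sum_{i\in S}C_{ji}(g_i-h_i)$. For $j\notin S$ take $R_j=x_jE$. All remaining $C_{ji}$ are zero.

\emph{Step 4: minimality.} Consider any identities \eqref{identity} with nonnegative coefficients and $E(0)=1$, and restrict them to $\R^S$. Since $R_j(x^*)=0$, the polynomial $R_j$ vanishes on $\R^S$. By Lemma \ref{order}(i), $x_jE\equiv E\pmod I$ for all $j\in S$. Hence $E\equiv(x_1\cdots x_s)^{d-1}E$. The reduced form of the right side contains $(x_1\cdots x_s)^{d-1}$ with coefficient at least $1$. Reduction does not increase degrees, so $\deg E\geq D$. \qed

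\begin{corollary}\label{upper}
For every instance, $\nu_t=f^*$ whenever $t\geq(m-2)\|x^*\|_0+1$.
\end{corollary}

\noindent{\bf Proof.} A polynomial in $\R_+[x]$ of degree at most $t$ lies in $K_t$. Thus $E\in K_{t-1}$ and $E-1\in K_t$, and summing \eqref{identity} over $j$ gives $E(f-f^*)\in K_t$. For $\lambda<f^*$, use
$$-(f^*-\lambda)=(f^*-\lambda)(E-1)+E(f-f^*)+(\lambda-f)E$$
and divide by $f^*-\lambda$. \qed

\medskip
For strong $M$-tensors the multiplier can be removed. We combine Theorem \ref{adj} with the method of Hua and Qu \cite{HQ}. The identity \eqref{identity} takes the place of their nonsingularity assumption.

\begin{proposition}\label{lasupper}
If $\A$ is a strong $M$-tensor and $b\geq0$, then $f-f^*\in Q_t$ for $t=2n(m-2)+1$.
\end{proposition}

\noindent{\bf Proof.} Take $v>0$ with $\A v^{m-1}>0$. Suppose that $\A z^{m-1}=0$ with $0\neq z\in\C^n$. An index $i$ maximizing $|z_i|/v_i$ then satisfies $a_iv_i^d\leq B_i(v)$, which is false. So $h=0$ has no solution at infinity. It follows that the algebra $\R[x]/(h)$ is spanned by the polynomials of degree at most $n(d-1)$, and that each element of $(h)$ of degree at most $t$ equals $\sum u_ih_i$ with $\deg(u_ih_i)\leq t$ \cite[Propositions 1 and 2]{HQ}.

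It therefore suffices to write $f-f^*=\sigma_0+\sum_jx_j\sigma_j$ in this algebra, with sums of squares $\sigma_j$. This can be done in each local factor separately. In such a factor, an element is a square whenever its residue is a nonzero square. At a nonreal point, $-1$ is a square. At a real point $z$ with $z_j<0$, the element $-1$ is $x_j$ times a square. In both cases every element $g$ has the required form, since $4g=(g+1)^2-(g-1)^2$.

It remains to consider a point $z\geq0$. In the construction of Theorem \ref{adj}, $\sum_jR_j=\sum_{j\notin S}x_jw_j$ with $w_j\in\R_+[x]$ and $w_j(0)\geq1$. Since $E(z)>0$ and $w_j(z)>0$, each $w_j/E$ is a square in the local factor, and there $f-f^*=\sum_{j\notin S}x_jw_j/E$. \qed

\begin{example}
For general $Z$-tensors the multiplier is indispensable. Let $m=n=3$ and
$$h=(x_1^2-1,\ x_2^2-x_1x_2-x_1x_3-2,\ 0).$$
Then $x^*=(1,2,0)$ and $f^*=3$. If $f-\lambda\in Q_t$, the substitution $x=(1,y,y^2-y-2)$ gives
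$$y^2-1-\lambda=\sigma(y)+y\sigma'(y)+(y^2-y-2)\sigma''(y)$$
for three sums of squares. Leading terms cannot cancel, so $\sigma'$ and $\sigma''$ are constants. Averaging over $y=\pm\sqrt2$ yields $\lambda\leq1$. Thus $\mu_t\leq1$ for every $t$, while $\nu_3=3$.
\end{example}

\section{Closed Supports and Monodromy}

This section constructs equations whose nonnegative solutions of small support are in general position with respect to polynomials of low degree. From here on, $S$ denotes a variable subset of $[N]$, where $N\geq80000$.

Consider a loopless digraph on $[N]$ in which each vertex $i$ has a set $\partial i$ of three out-neighbors, and put $\partial U=\bigcup_{i\in U}\partial i$.

\begin{definition}
A set $S$ is \emph{closed} if it contains every $i$ with $|\partial i\cap S|\geq2$. The smallest closed set containing $T$ is denoted by $\overline T$.
\end{definition}

\begin{lemma}\label{graph}
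There is such a digraph with the following properties.

(i) If $|T|\leq N/10000$, then $|\overline T|\leq4|T|$.

(ii) If $|U|\leq N/2500$, then every closed set containing $\partial U\setminus U$ contains $U$.
\end{lemma}

\noindent{\bf Proof.} Choose the ordered triples of out-neighbors independently and uniformly. Any $j$ specified arcs leaving the vertices of a $u$-set all end in that set with probability at most $(u/N)^j$. So the probability that some $u$-set with $1\leq u\leq N/2500$ spans at least $3u/2$ arcs is at most
$$\sum_u\Big(\frac{3N}{u}\Big)^u2^{3u}\Big(\frac uN\Big)^{3u/2}\leq\sum_{u\geq1}\Big(\frac{24}{50}\Big)^u<1.$$
Fix a digraph with no such set. If (i) failed, then forming $\overline T$ one vertex at a time would produce a set of size $4|T|$ spanning at least $6|T|$ arcs. For (ii), let $S$ be the closed set. Each vertex of $U\setminus S$ has at least two out-neighbors outside $S$, and these lie in $U\setminus S$. Hence $U\setminus S$ is empty. \qed

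\medskip
Fix this digraph and consider the system
\begin{equation}\label{system}
\phi_i(x):=x_i^d-x_i\ell_i(x)-q_i(x)=0\qquad(i\in[N]),
\end{equation}
where
$$\ell_i(x)=\ell_{i0}+\sum_{j=1}^N\ell_{ij}x_j,\qquad q_i(x)=\sum_{j,l\in\partial i,\ j<l}c_{ijl}x_jx_l.$$
The coefficients form a parameter vector $\theta$ in a complex vector space $\Theta$. Those of $\ell_i$ and $q_i$ are called \emph{row $i$} of $\theta$.

Let $\theta_0$ be the parameter with all $\ell_i=1$ and all $q_i=0$. Its solution set is the grid $\Omega^N$, where $\Omega=\{\zeta\in\C:\zeta^d=\zeta\}$. These $d^N$ solutions are nonsingular and attain the B\'ezout bound. On a small ball $\mathbb B$ around $\theta_0$ they continue to distinct nonsingular solutions $z_\omega(\theta)$, holomorphic in $\theta$, with $z_\omega(\theta_0)=\omega\in\Omega^N$.

\begin{lemma}\label{support}
The $i$th coordinate of $z_\omega$ vanishes identically if and only if $i\notin\overline{\supp\omega}$.
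\end{lemma}

\noindent{\bf Proof.} Let $S=\overline{\supp\omega}$, and let $S'$ index the coordinates that do not vanish identically. The equations with $i\notin S$ hold on all of $\C^S$. Applying the implicit function theorem to the other equations on $\C^S$, we get $\supp\omega\subseteq S'\subseteq S$ by uniqueness.

Now $z_\omega$ is the implicit function defined on $\C^{S'}$ by the equations indexed by $S'$. It is therefore independent of row $i$ for $i\notin S'$. For such $i$, equation \eqref{system} says that $q_i(z_\omega)\equiv0$. Differentiating in $c_{ijl}$ shows that $j$ and $l$ are not both in $S'$. So $S'$ is closed, and $S'=S$. \qed

\medskip
Having the full B\'ezout number of nonsingular solutions is a Zariski open condition. There is thus a nonempty Zariski open set $\U\subseteq\Theta$ over which the solutions form a covering of degree $d^N$. After shrinking $\U$, their supports are locally constant. Take a base point in $\U\cap\mathbb B$, and let $G$ be the monodromy group, acting on the labels $\omega$. By Lemma \ref{support}, the solutions with a given closed support $S$ are labelled by
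$$F_S=\{\omega\in\Omega^N:\overline{\supp\omega}=S\}.$$
This set is $G$-invariant and contains $\one_S$.

The next proposition lets us move solutions with different supports independently. Its proof adapts the double transitivity argument of Harris \cite{Har}.

\begin{proposition}\label{mono}
If $S_1,\ldots,S_r$ are distinct closed sets, then $G$ is transitive on $F_{S_1}\times\cdots\times F_{S_r}$.
\end{proposition}

\noindent{\bf Proof.} For closed $S$, let $H_S$ be the normal subgroup of $G$ that fixes every solution whose support does not contain $S$. It suffices to prove that $H_S$ is transitive on $F_S$. Indeed, if the sets are listed by nondecreasing size, then $H_{S_a}$ fixes $F_{S_1},\ldots,F_{S_{a-1}}$ pointwise, so the entries of a tuple can be adjusted one after another.

We may assume $|F_S|\geq2$. A nontrivial normal subgroup of a doubly transitive permutation group is transitive. It is therefore enough to show that $G$ is doubly transitive on $F_S$ and that $H_S$ acts nontrivially on it.

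\emph{Step 1: double transitivity.} Consider the triples $(\theta,x,y)$ in which $x\neq y$ are solutions with support exactly $S$. Given $x$, $y$ and the $q_i$, the equations prescribe the values of the affine function $\ell_i$ at two distinct points for each $i\in S$, and impose nothing else. So the triples form an affine bundle over a connected complex manifold. The part over $\U$ is the complement of a proper analytic subset and is therefore path connected. This proves double transitivity.

\emph{Step 2: the critical set.} Let $X$ be the set of pairs $(\theta,x)$ in which $x$ is a solution with support exactly $S$, and let $\pi:X\to\Theta$ be the projection. The equations of $X$ read
$$\ell_{i0}=\psi_i:=x_i^{d-1}-\sum_{j\in S}\ell_{ij}x_j-q_i(x)/x_i\qquad(i\in S).$$
So $X$ is a smooth variety of the same dimension as $\Theta$. Its coordinates are the nonzero numbers $x_i$, $i\in S$, and all parameters except the $\ell_{i0}$, $i\in S$. The critical set $X'$ of $\pi$ is given by $\det(\partial\psi_i/\partial x_j)_{i,j\in S}=0$. The $(i,j)$ entry is $-\ell_{ij}$ plus a regular function of $x$ and the coefficients $c$. These entries may thus replace the $\ell_{ij}$, $i,j\in S$, as coordinates. Since the generic determinant is irreducible, so is $X'$.

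\emph{Step 3: a suitable critical point.} For $j\in S$, let $\Sigma_j$ be the system obtained from \eqref{system} by deleting equation $j$ and setting $x_j=0$. Let $\U_j\subseteq\Theta$ be the Zariski open set where $\Sigma_j$ has $d^{N-1}$ nonsingular solutions. It contains $\theta_0$, and membership in it does not depend on row $j$.

Change only row $j$ of $\theta_0$, as follows. Set all coefficients of $q_j$ to $1$, put $\kappa_j=q_j(\one_S)$, and take $\ell_j=(d-1+\kappa_j)x_j+2-d-2\kappa_j$. Near $\one_S$, the other equations fix all coordinates except $x_j$, and equation $j$ becomes
\begin{equation}\label{double}
x_j^d-(d-1+\kappa_j)x_j^2-(2-d-2\kappa_j)x_j-\kappa_j=0.
\end{equation}
This polynomial and its derivative vanish at $x_j=1$. We have thus found a point of $X'\cap\pi^{-1}(\U_j)$.

This point is isolated in its fiber unless \eqref{double} vanishes identically, that is, unless $d=2$ and $\kappa_j=0$. That cannot happen for all $j\in S$. If it did, no vertex of $S$ would have two out-neighbors in $S$, every subset of $S$ would be closed, and $\Omega=\{0,1\}$ would give $F_S=\{\one_S\}$.

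Being isolated in a fiber is a Zariski open condition. Since $X'$ is irreducible, there is a single point $\xi\in X'$ that is isolated in its fiber and satisfies $\pi(\xi)\in\bigcap_{j\in S}\U_j$.

\emph{Step 4: a loop.} Choose a ball $\mathbb B'\subseteq\bigcap_{j\in S}\U_j$ around $\pi(\xi)$ and a connected open neighborhood $W\subseteq X$ of $\xi$ with $\pi(W)\subseteq\mathbb B'$. As $\xi$ is critical and isolated in its fiber, the local degree of $\pi$ at $\xi$ is at least two. So some point of $\U$ has two distinct preimages in $W$. Join them by a path in the connected set $W\cap\pi^{-1}(\U)$. The projected loop lies in $\mathbb B'\cap\U$ and moves a solution with support $S$.

A solution with $x_j=0$ for some $j\in S$ keeps this property along the loop, and so remains a solution of $\Sigma_j$. The solutions of $\Sigma_j$ form a trivial covering of $\mathbb B'$, so this solution returns to itself. Transporting the loop to the base point gives an element of $H_S$ that acts nontrivially on $F_S$. \qed

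\medskip
Let $\PP_k$ be the real span of the reduced monomials of degree at most $k$ in $x_1,\ldots,x_N$.

\begin{proposition}\label{interp}
Let $k$ be an integer with $1\leq k\leq N/80000$, let $r=\dim\PP_k$, and let $\Gamma\subseteq[N]$ satisfy $|\Gamma|\leq2k$. There are closed sets $S_1,\ldots,S_r\supseteq\Gamma$, each of size at most $32k$, such that
\begin{equation}\label{det}
\det\big(z_{\one_{S_a}}(\theta)^\alpha\big)_{a,\alpha}\not\equiv0\quad\text{on }\mathbb B,
\end{equation}
where $x^\alpha$ runs over the monomial basis of $\PP_k$.
\end{proposition}

\noindent{\bf Proof.} We first choose grid points $\omega_1,\ldots,\omega_r$ whose evaluation functionals on $\PP_k\otimes\C$ are independent, and for which the sets $S_a=\overline{\supp\omega_a}$ are distinct, contain $\Gamma$ and have size at most $32k$.

Suppose that fewer than $r$ points have been chosen. Take a nonzero $P\in\PP_k\otimes\C$ vanishing at them. Let $U$ be the set of variables in a monomial of $P$ of maximal degree, so $|U|\leq k$. For any $2k$-set $Y\subseteq[N]$, put $T=U\cup\partial U\cup\Gamma\cup Y$. Then $|T|\leq8k$.

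Set $\omega_i=1$ on $T\setminus U$ and $\omega_i=0$ outside $T$. This substitution leaves the coefficient of the chosen monomial unchanged. The resulting polynomial is nonzero and has degree less than $|\Omega|$ in each variable. As in the Combinatorial Nullstellensatz \cite{Alon}, we can choose the coordinates in $U$ from $\Omega$ so that $P(\omega)\neq0$.

Lemma \ref{graph}(ii) gives $\overline{\supp\omega}=\overline T$, and Lemma \ref{graph}(i) gives $|\overline T|\leq32k$. Since $Y\subseteq\overline T$, the number of distinct closures obtained as $Y$ varies is at least
$$\binom N{2k}\Big/\binom{32k}{2k}\geq\Big(\frac N{32k}\Big)^{2k}>\Big(\frac{3N}k\Big)^k\geq\binom{N+k}k\geq r.$$
So one of them has not been used yet, and the corresponding $\omega$ extends the list.

The determinant $\det(z_{\omega_a}(\theta)^\alpha)$ is now nonzero at $\theta_0$. By Proposition \ref{mono}, continuation along one loop takes $z_{\omega_a}$ to $z_{\one_{S_a}}$ for all $a$ simultaneously. A nonzero holomorphic germ remains nonzero under continuation, which proves \eqref{det}. \qed

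\section{Inexact Relaxation}

We now add a small positive right-hand side to \eqref{system}. This pushes the solutions of small support out of the orthant. Proposition \ref{interp} implies that a probability measure on them still passes all tests of low degree. Hiding a tiny violation under a positive definite moment matrix is a device also used for $0/1$ programs \cite{KLM}.

\begin{theorem}\label{main}
For every $m\geq3$ and $n>80000$ there are a strong $M$-tensor $\A\in\T_{m,n}$ and a vector $b>0$, both rational, such that $x^*\geq e$, and hence $f^*\geq n$, while
$$\mu_{2k}\leq2\qquad\text{and}\qquad\nu_{2k}\leq32k+2$$
for every integer $k$ with $1\leq k\leq(n-1)/80000$.
\end{theorem}

\noindent{\bf Proof.} Put $N=n-1$ and index the variables by $0,\ldots,N$. For real $\theta$ and $\beta$, define
\begin{align*}
h_0&=x_0^d-1,\\
h_i&=x_i^d-\ell_{i0}x_0^{d-1}x_i-x_0^{d-2}\Big(x_i\sum_{j=1}^N\ell_{ij}x_j+q_i(x)\Big)-\beta\qquad(i\in[N]).
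\end{align*}
This is $\A x^{m-1}-b$ with $b=(1,\beta,\ldots,\beta)$, where we take $\A$ symmetric in its last $d$ indices. At $x_0=1$ we have $h_i=\phi_i-\beta$.

\emph{Choice of $\theta$.} For all real $(\theta,\beta)$ close enough to $(\theta_0,0)$, the following hold.
\begin{enumerate}
\item[(a)] $\A v^{m-1}>0$ for $v=(\frac12,1,\ldots,1)$.
\item[(b)] For every closed $S$, the vector $z_{\one_S}(\theta)$ is real and within $\ell_1$ distance $\frac12$ of $\one_S$. By Lemma \ref{support}, it is then nonnegative with support $S$.
\item[(c)] For every $k$ in the stated range, each polynomial of degree at most $k$ in $x_1,\ldots,x_N$ equals $P+\sum_iu_i(\phi_i-\beta)$ with $P\in\PP_k$ and $\deg u_i\leq k-d$.
\end{enumerate}
Indeed, (a) holds at $\theta_0$, and (b) follows from the real implicit function theorem. Statement (c) asserts that a linear map is onto. This is true at $(\theta_0,0)$, where $\phi_i=x_i^d-x_i$, and it is an open condition.

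A nonzero holomorphic function on $\mathbb B$ cannot vanish on an open set of real points. We can therefore fix a rational $\theta$ in this neighborhood such that $\theta-\theta_0$ is entrywise positive and the determinants \eqref{det} are nonzero for all of the finitely many pairs $(k,\Gamma)$. Then $\A$ is a $Z$-tensor, and it is a strong $M$-tensor by (a). If $\beta>0$, every nonnegative zero of $h$ has $x_0=1$ and $x_i^d>x_i$ for $i\in[N]$. Hence $x^*\geq e$.

\emph{Choice of $\beta$.} For each closed $S$, the point $(1,z_{\one_S}(\theta))$ is a nonsingular zero of $h$ at $\beta=0$. It continues to a real zero $y_S(\beta)$ for small $\beta$. For each $k$ define
$$L_\beta(g)=\sum_{S\text{ closed},\ |S|\leq32k}w_S\,g(y_S(\beta)).$$
The weights $w_S$ are positive, sum to one and do not depend on $\beta$. Since $f(y_\emptyset(0))=1$, we can take $w_\emptyset$ so close to $1$ that $L_0(f)<2$.

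Put $\lambda_0=32k+2$. By (b), $\lambda_0-f$ is positive at each $y_S(0)$ in the sum. For $\Gamma\subseteq[N]$ with $|\Gamma|\leq2k$, consider the quadratic forms
\begin{equation}\label{forms}
P\mapsto L_\beta(x^\Gamma P^2),\qquad P\mapsto L_\beta\big((\lambda_0-f)x^\Gamma P^2\big)\qquad(P\in\PP_k).
\end{equation}
At $\beta=0$, each is a combination of the numbers $P(z_{\one_S}(\theta))^2$ with nonnegative coefficients, and the coefficient is positive whenever $S\supseteq\Gamma$. By the choice of $\theta$, no nonzero $P\in\PP_k$ vanishes at all of those points. So the forms are positive definite. There are finitely many of them. We can thus fix a rational $\beta>0$ so small that, for every $k$, statement (c) holds, the forms \eqref{forms} are positive definite, and $L_\beta(f)<2$.

\emph{The bounds.} The points $y_S(\beta)$ are zeros of $h$ with $x_0=1$. So $L_\beta$ vanishes on the ideal $(h)$. By (c), every polynomial of degree at most $k$ agrees at these points with an element of $\PP_k$. Positivity of \eqref{forms} now gives
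$$L_\beta(g)\geq0\quad\text{and}\quad L_\beta((\lambda_0-f)g)\geq0\qquad\text{for all }g\in K_{2k}.$$
If $f-\lambda\in Q_{2k}$, then $\lambda\leq L_\beta(f)<2$. Hence $\mu_{2k}\leq2$. If $\lambda\geq\lambda_0$, writing $\lambda-f=(\lambda-\lambda_0)+(\lambda_0-f)$ shows that $L_\beta$ is nonnegative on $K_{2k}+(\lambda-f)K_{2k-1}$. This cone therefore does not contain $-1$, and $\nu_{2k}\leq\lambda_0$. \qed

\medskip
The theorem is unaffected by adding the constraints $h\geq0$ and $\langle x,h\rangle=0$ of $(P_0)$, because $L_\beta$ vanishes on $(h)$. One may also add a valid ball constraint $\|x\|_2^2\leq\tau$. Necessarily $\tau\geq n$, and $n-\|x\|_2^2$ is positive at the points $y_S(0)$ used above. It suffices to include in \eqref{forms} the forms with this extra factor before choosing $\beta$.

\begin{corollary}\label{tight}
Let $m\geq3$ and $s,n\geq1$.

(i) The least $t$ such that $\nu_t=f^*$ for all instances of order $m$ with $\|x^*\|_0=s$, in any dimension, satisfies
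$$2\Big\lfloor\frac{s-1}{80000}\Big\rfloor<t\leq s(m-2)+1.$$

(ii) The least $k$ such that $\mu_{2k}=f^*$ for all strong $M$-tensors in $\T_{m,n}$ and all $b\geq0$ satisfies
$$\Big\lfloor\frac{n-1}{80000}\Big\rfloor<k\leq n(m-2)+1.$$
\end{corollary}

\noindent{\bf Proof.} The upper bounds are Corollary \ref{upper} and Proposition \ref{lasupper}. The lower bounds are trivial when the floor is zero. Otherwise they follow from Theorem \ref{main}, with $n=s$ in (i), since $32k+2<n$ throughout its range. \qed

\section{Conclusions}

The $Z$-structure makes the passage from $(P_0)$ to $(P_1)$ exact, but it does not make the standard convex relaxations of $(P_1)$ exact at a bounded degree. For every fixed $m\geq3$, the worst-case degree of a Positivstellensatz certificate is linear in the sparsity. For strong $M$-tensors, the worst-case order of Lasserre's hierarchy is linear in the dimension, so its moment matrices have exponential size. This is a statement about the formulation $(P_1)$ rather than about computational hardness. By Proposition \ref{max}, deleting the zero variables and reversing the objective gives a relaxation that is exact at order $m-1$.

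Two questions remain open here. We have not optimized the constant $80000$, and we do not know whether the slope in the lower bound must grow with $m$. Also, our proof gives no bound on the encoding length of the hard instances, and it would be interesting to find such instances of polynomial size.

\begin{thebibliography}{99}

\bibitem{Alon} Alon, N.: Combinatorial Nullstellensatz. Combin. Probab. Comput. 8, 7--29 (1999)

\bibitem{Dhar} Dhar, D.: Self-organized critical state of sandpile automaton models. Phys. Rev. Lett. 64, 1613--1616 (1990)

\bibitem{DQW} Ding, W., Qi, L., Wei, Y.: $M$-tensors and nonsingular $M$-tensors. Linear Algebra Appl. 439, 3264--3278 (2013)

\bibitem{GLQX} Gowda, M.S., Luo, Z., Qi, L., Xiu, N.: $Z$-tensors and complementarity problems. arXiv:1510.07933

\bibitem{Gri} Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259, 613--622 (2001)

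\bibitem{Guo} Guo, C.-H.: Computing the extremal nonnegative solutions of the $M$-tensor equation with a nonnegative right side vector. arXiv:2210.15171

\bibitem{Har} Harris, J.: Galois groups of enumerative problems. Duke Math. J. 46, 685--724 (1979)

\bibitem{HQ} Hua, Z., Qu, Z.: An effective degree bound of Lasserre's relaxation for polynomial optimization with equality constraints. arXiv:2110.13766

\bibitem{KK} Kim, S., Kojima, M.: Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Comput. Optim. Appl. 26, 143--154 (2003)

\bibitem{KLM} Kurpisz, A., Lepp\"anen, S., Mastrolilli, M.: On the hardest problem formulations for the 0/1 Lasserre hierarchy. Math. Oper. Res. 42, 135--143 (2017)

\bibitem{Las} Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11, 796--817 (2001)

\bibitem{Lau} Laurent, M.: Semidefinite representations for finite varieties. Math. Program. 109, 1--26 (2007)

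\bibitem{LPR} Lombardi, H., Perrucci, D., Roy, M.-F.: An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. Mem. Amer. Math. Soc. 263 (2020)

\bibitem{LQX} Luo, Z., Qi, L., Xiu, N.: The sparsest solutions to $Z$-tensor complementarity problems. Optim. Lett. 11, 471--482 (2017). arXiv:1505.00993

\bibitem{Par} Parrilo, P.A.: Semidefinite programming relaxations for semialgebraic problems. Math. Program. 96, 293--320 (2003)

\bibitem{QH} Qi, L., Huang, Z.-H.: Tensor complementarity problems, Part II: Solution methods. J. Optim. Theory Appl. 183, 365--385 (2019)

\bibitem{Rez} Reznick, B.: Forms derived from the arithmetic-geometric inequality. Math. Ann. 283, 431--464 (1989)

\bibitem{SD} Sadhu, T., Dhar, D.: Steady state of stochastic sandpile models. J. Stat. Phys. 134, 427--441 (2009)

\bibitem{Sch} Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proc. 49th FOCS, 593--602 (2008)

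\bibitem{SDCW} Sun, J., Du, S., Chen, Y., Wei, Y.: The sparse solution to $\mathcal{KS}$-tensor complementarity problems. arXiv:2208.12444

\bibitem{XLX} Xie, S.-L., Li, D.-H., Xu, H.-R.: An iterative method for finding the least solution to the tensor complementarity problem. J. Optim. Theory Appl. 175, 119--136 (2017)

\bibitem{ZF} Zhao, X., Fan, J.: A semidefinite method for tensor complementarity problems. Optim. Methods Softw. 34, 758--769 (2019)

\end{thebibliography}

\end{document}
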